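\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{maintheo}{{\sc Theorem}}
\newtheorem{mainprop}{{\sc Proposition}}
\newtheorem{lem}{{\sc Lemma}}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\bcal}{\mathcal{B}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\qcal}{\mathcal{Q}}
\newcommand{\rcal}{\mathcal{R}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\Psib}{\bm{\Psi}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

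\title[Quantum limits of Wigner induced spherical harmonics]
{Quantum limits of Wigner induced random spherical harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chang introduced random bases of spherical harmonics on $S^2$ whose coefficients, in each degree, are the eigenvectors of an independent Wigner matrix, and proved that they are quantum ergodic. We ask what the exceptional subsequences of such a basis converge to. For Hermitian matrices with independent, identically distributed, circularly symmetric entries, we show that the basis is almost surely quantum uniquely ergodic if and only if the entries have a finite sixth moment. When the entries have a density on $\CC$ comparable to $(1+|x|)^{-2-\alpha}$ with $\alpha>3$, we determine the set of all quantum limits. It is almost surely a deterministic set, and it changes exactly at $\alpha=3+3/r$, $r=1,2,\dots$. Each limit is a multiple of Liouville measure plus scars on at most $2\lfloor 3/(\alpha-3)\rfloor$ invariant tori, and limits without axial symmetry appear exactly when $\alpha\le4$. For $2<\alpha\le 3$, every axially symmetric invariant probability measure is a quantum limit.
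\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider an orthonormal basis $\{\varphi_k\}$ of Laplace eigenfunctions on a compact Riemannian manifold $X$. A probability measure $\mu$ on the cosphere bundle is called a \emph{quantum limit} of the basis if, along some subsequence,
\begin{equation}\label{eqn:ql}
\langle A\varphi_{k_j},\varphi_{k_j}\rangle\rightarrow\int_{S^*X}\sigma_A\,d\mu\quad\text{for all $A\in\Psi^0(X)$.}
\end{equation}
The quantum limits form a weak* closed set, and by Egorov's theorem they are invariant under the geodesic flow. Quantum ergodicity means that a subsequence of density one converges to the normalized Liouville measure $\omega$. It says nothing about the remaining eigenfunctions. If $\omega$ is the only quantum limit, the basis is \emph{quantum uniquely ergodic} (QUE).

On the round sphere, the set of quantum limits depends heavily on the basis. Jakobson and Zelditch \cite{JZ} showed that every invariant probability measure is the limit of some sequence of spherical harmonics. A Haar random basis, on the other hand, is almost surely quantum ergodic \cite{Z} and even QUE \cite{V}. Chang \cite{C} replaced Haar measure by the law of the eigenvectors of a Wigner matrix, and deduced almost sure quantum ergodicity from the work of Bourgade and Yau \cite{BY}, for entries with finite moments of all orders. In this paper we ask when a Wigner induced basis has quantum limits other than $\omega$, and what they are.

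We work with the following ensemble. Let $\xi$ be a complex random variable that is not almost surely zero and is \emph{circularly symmetric}, meaning that $e^{\ii t}\xi$ has the law of $\xi$ for all real $t$. Write $n=2N+1$. Let $H_N=(h_{ij})_{-N\le i,j\le N}$ be Hermitian, with independent entries on and above the diagonal, where $h_{ij}$ is a copy of $\xi$ for $i<j$ and $h_{jj}$ is a copy of $\Re\xi$. We do not divide by $\sqrt n$, since this has no effect on eigenvectors. As in \cite{C}, the matrices $H_0,H_1,\dots$ are independent.

Let $\{u_{N,k}\}_{k=-N}^N$ be orthonormal eigenvectors of $H_N$, ordered by eigenvalue and chosen by Haar measure within each eigenspace. Let $Y_N^j$ be the standard spherical harmonic of degree $N$ and angular momentum $j$ about the $z$-axis. The \emph{Wigner induced basis} $\Psib$ of $L^2(S^2)$ consists of the functions
\begin{equation*}
\psi_{N,k}:=\sum_{j=-N}^N u_{N,k}(j)\,Y_N^j,\qquad -N\le k\le N,\quad N\ge0 .
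\end{equation*}
We denote the set of its quantum limits by $\qcal(\Psib)$.

An oriented great circle is determined by its unit angular momentum vector, which we write as $(\sqrt{1-a^2}\cos\theta,\sqrt{1-a^2}\sin\theta,a)$. Flow invariant measures on $S^*S^2$ are thus measures on a second sphere, with coordinates $(a,\theta)$. In these coordinates
\begin{equation*}
\omega=\frac{da\,d\theta}{4\pi},\qquad\text{and we set}\qquad \omega_a:=\delta_a\otimes\frac{d\theta}{2\pi},\quad -1\le a\le1 .
\end{equation*}
The measure $\omega_a$ is the limit of $Y_N^j$ as $j/N\to a$. It is carried by an invariant torus in $S^*S^2$, which degenerates to the equator for $a=\pm1$. Our first result needs no further assumption on $\xi$.

\begin{maintheo}\label{theo:que}
If $\E|\xi|^6<\infty$, then $\Psib$ is almost surely quantum uniquely ergodic. If $\E|\xi|^6=\infty$, then almost surely $\qcal(\Psib)$ contains $\frac12(\omega_a+\omega_b)$ for all $a,b\in[-1,1]$.
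\end{maintheo}

To find all the quantum limits we assume a power law. We say that $\xi$ has \emph{tail index} $\alpha$ if it has a density on $\CC$ lying between two positive multiples of $(1+|x|)^{-2-\alpha}$. For $r\ge0$, let $\acal_r$ be the set of measures
\begin{equation}\label{eqn:A}
\Big(1-\sum_{j=1}^{2r}m_j\Big)\omega+\sum_{j=1}^{2r}m_j\,\omega_{a_j},
\qquad m_{2s-1}=m_{2s}\ge0,\quad \sum_j m_j\le1,\quad a_j\in[-1,1].
\end{equation}
So the tori come in pairs of equal mass, and they are allowed to coincide. Let $\bcal_r$ be the set of measures obtained from \eqref{eqn:A}, when $a_p=a_q$ for some $p\ne q$, by adding one interference term
\begin{equation}\label{eqn:B}
2\sqrt{m_pm_q}\,\cos(\ell_0\theta-\theta_0)\,\omega_{a_p},\qquad \ell_0\in\{1,2,\dots\},\quad\theta_0\in\R .
\end{equation}
This term is understood to vanish if $a_p=\pm1$. Note that $\acal_0=\{\omega\}$ and $\bcal_0=\emptyset$.

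\begin{maintheo}\label{theo:main}
Suppose that $\xi$ has tail index $\alpha$.
\begin{enumerate}
\item[(i)] If $\alpha>3$, then almost surely
\begin{equation*}
\qcal(\Psib)=\acal_{\lfloor 3/(\alpha-3)\rfloor}\cup\bcal_{\lfloor 1/(\alpha-3)\rfloor}.
\end{equation*}
\item[(ii)] If $2<\alpha\le3$, then almost surely $\qcal(\Psib)$ contains every probability measure on $S^*S^2$ that is invariant under the geodesic flow and under rotations about the $z$-axis.
\end{enumerate}
\end{maintheo}

The first few cases of (i) are as follows.
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c|c|c}
\alpha&(6,\infty)&(\frac92,6]&(4,\frac92]&(\frac{15}4,4]&(\frac{18}5,\frac{15}4]\\ \hline
\qcal(\Psib)&\{\omega\}&\acal_1&\acal_2&\acal_3\cup\bcal_1&\acal_4\cup\bcal_1
\end{array}
\end{equation*}

We make three remarks. First, the thresholds have a simple heuristic explanation. An entry $h_{ij}$ of modulus $\beta\sqrt{n\E|\xi|^2}$ with $\beta>1$ creates an outlying eigenvalue, whose eigenvector has mass about $1-\beta^{-2}$ on $\{i,j\}$; compare \cite{BN}. The expected number of such entries is of order $n^{2-\alpha/2}$, which is summable exactly when $\alpha>6$. The outliers are spread over a range of order $\sqrt n$, and their eigenvectors mix when they lie within distance $O(1)$ of each other. The expected number of eigenvectors shared by $r$ pairs is therefore of order
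\begin{equation*}
n^{r(2-\alpha/2)}\,n^{-(r-1)/2}=n^{(1-r(\alpha-3))/2},
\end{equation*}
and this fails to be summable exactly when $r(\alpha-3)\le3$. Interference requires two of the $2r$ indices to be a bounded distance apart, at the cost of a further factor $n^{-1}$. The scale on which outliers interact is known from finite rank deformations \cite{KY}, and counting resonances is the idea behind Mott's criterion (see \cite{ADK}). Our task is to prove this count for rare events, for all eigenvectors at once, and in the presence of polynomially many other outliers.

Second, we compare with earlier work. When all moments are finite, almost sure QUE follows from eigenstate thermalization, proved in \cite{CES} for Wigner matrices and in \cite{ADXY} for generalized Wigner matrices. For finer recent results on Wigner eigenvectors see \cite{BL,O}. With only $2+\epsilon$ moments, the bulk eigenvectors of real Wigner matrices are still delocalized \cite{Ag}. For $\alpha<4$ the largest eigenvalues follow the largest entries \cite{So,ABP}, and any fixed number of top eigenvectors are each localized on two coordinates \cite{BP}. This last result accounts for the limits $\frac12(\omega_a+\omega_b)$ when $\alpha<4$. The sixth moment in Theorem~\ref{theo:que} plays the role, for independent matrices, that the fourth moment plays for nested matrices in the Bai--Yin theorem \cite{BaY}. We are not aware of an earlier necessary and sufficient condition for QUE in this model, or of a determination of $\qcal(\Psib)$ in any case where QUE fails.

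Finally, our ensemble allows heavier tails than that of \cite{C}, but it has no variance profile. The proofs use both the identical distribution and the circular symmetry of the entries. Part (ii) of Theorem~\ref{theo:main} is only an inclusion, and we do not determine $\qcal(\Psib)$ for $\alpha\le3$.

Section~\ref{sec:tools} lists the estimates that we quote. Section~\ref{sec:six} treats the case of a finite sixth moment, and introduces the tools that reduce the problem to the large entries of $H_N$. In Section~\ref{sec:main} we bound the probability of a multiple resonance from above and below, and deduce the two theorems.

\subsection{Concentration and norm estimates for Wigner matrices}\label{sec:tools}

We write $H=H_N$ and $L=\log n$, and we always take $N$ large. The constants $c,C>0$ may depend on the law of $\xi$ and on fixed parameters, but not on $N$. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$. Whenever $\xi$ has finite variance, we rescale it so that $\E|\xi|^2=1$.

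Let $w$ be a vector of independent copies of $\xi$. For $t>0$ write $w=w'+w''$, where $w'$ retains the coordinates of modulus at most $t$, and put $\sigma_t^2=\E|\xi|^2\one_{|\xi|\le t}$. If the matrix $F$ is independent of $w$, then with probability at least $1-Ce^{-cL^2}$,
\begin{equation}\label{eqn:HW}
\big|w'^*Fw'-\sigma_t^2\tr F\big|\le t^2L^2\|F\|_{\HS},\qquad |w'^*Fw''|\le tL\|Fw''\|.
\end{equation}
The first bound is the Hanson--Wright inequality (see \cite{RV}). The second is Hoeffding's inequality for the phases of $w'$, given its moduli and $w''$.

If $x_{ij}\in[0,1]$, $\pi$ is a uniform permutation and $X=\sum_i x_{i\pi(i)}$, then by \cite[Proposition~1.1]{Ch},
\begin{equation}\label{eqn:perm}
\P(|X-\E X|\ge t)\le2\exp\big(-t^2/(4\E X+2t)\big).
\end{equation}

Let $S$ be obtained from $H$ by deleting the entries of modulus greater than $\tau$. We use three bounds on its norm.
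\begin{enumerate}
\item[(N1)] We have $\E\|S\|\le C\sqrt n\,(\E|\xi|^4\one_{|\xi|\le\tau})^{1/4}$, also after deleting further prescribed entries. This follows from Lata{\l}a's theorem \cite{La}.
\item[(N2)] If $\E|\xi|^2=1$ and $\tau=n^{1/2-\gamma}$ with $\gamma>0$, then for each $\eta>0$ we have $\|S\|\le(2+\eta)\sqrt n$ with overwhelming probability. This is the bound on $\E\|S\|$ from \cite{BBK}, combined with Talagrand's inequality.
\item[(N3)] If $\E|\xi|^2=1$ and $\tau\ge\sqrt n$, then $\|S\|\le C\tau L$ with probability tending to one, by the matrix Bernstein inequality \cite{Tr}.
\end{enumerate}

For a set $T$ of indices, $H^{(T)}$ is the minor with the rows and columns in $T$ removed. We write $G=(H-z)^{-1}$ and $G^{(T)}=(H^{(T)}-z)^{-1}$. If $\Im z=1$, these are normal matrices of norm at most one. After padding with zeros, their difference has rank at most $|T|$ by the Schur complement formula. Hence
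\begin{equation}\label{eqn:minor}
|\tr G-\tr G^{(T)}|\le2|T|,\qquad \big|\|G\|_{\HS}-\|G^{(T)}\|_{\HS}\big|\le2|T|\qquad(\Im z=1).
\end{equation}

\section{Finite sixth moment case}\label{sec:six}

In this section we prove the first half of Theorem~\ref{theo:que}. Resonances play no role here, but the three lemmas below are stated in the generality needed later.

\begin{mainprop}\label{prop:six}
If $\E|\xi|^6<\infty$, then $\qcal(\Psib)=\{\omega\}$ almost surely.
\end{mainprop}

We begin by expressing \eqref{eqn:ql} in terms of coefficients. For integers $\nu,\ell\ge0$, a vector $u\in\CC^n$ (extended by zero) and an invariant measure $\mu$, put $g_{\nu,\ell}(a)=a^\nu(1-a^2)^{\ell/2}$ and
\begin{equation*}
\Phi_{\nu,\ell}(u):=\sum_{j=-N}^N g_{\nu,\ell}(j/N)\,u(j)\overline{u(j+\ell)},\qquad
\hat\mu(\nu,\ell):=\int g_{\nu,\ell}(a)e^{\ii\ell\theta}\,d\mu .
\end{equation*}
By circular symmetry, the law of $\Psib$ does not depend on the phases of the $Y_N^j$. We choose them so that the angular momentum operators $J_z$ and $J_+=J_x+\ii J_y$ satisfy $J_zY_N^j=jY_N^j$ and $J_+Y_N^j=\sqrt{(N-j)(N+j+1)}\,Y_N^{j+1}$.

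\begin{lem}\label{lem:test}
A sequence of normalized harmonics $\psi=\sum_ju(j)Y_N^j$ with $N\to\infty$ converges to an invariant measure $\mu$ in the sense of \eqref{eqn:ql} if and only if $\Phi_{\nu,\ell}(u)\to\hat\mu(\nu,\ell)$ for all $\nu,\ell\ge0$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The operator $A=J_+^\ell J_z^\nu(1-\Delta)^{-(\nu+\ell)/2}\in\Psi^0(S^2)$ has principal symbol $g_{\nu,\ell}(a)e^{\ii\ell\theta}$. The formulas above give $\langle A\psi,\psi\rangle=\Phi_{\nu,\ell}(u)+o(1)$. These symbols and their conjugates span the polynomials on the sphere of great circles, so they separate invariant measures. Since every subsequence has a further subsequence converging to an invariant measure, the lemma follows.
\end{proof}

Call an index $j$ a \emph{peak} of a unit vector $u$ if $|u(j)|\ge1/L$, and let $u^\sharp$ be obtained from $u$ by setting the other coordinates to zero. A unit vector has at most $L^2$ peaks. Likewise, a given index is a peak of at most $L^2$ of the vectors $u_{N,k}$.

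The next lemma says that only the peaks can produce scars. The idea of deducing equidistribution from small coordinates and exchangeability comes from \cite{BKY}.

\begin{lem}\label{lem:flat}
Almost surely, for all $\nu,\ell\ge0$,
\begin{equation*}
\max_k\Big|\Phi_{\nu,\ell}(u_{N,k})-\Phi_{\nu,\ell}(u_{N,k}^\sharp)-\big(1-\|u_{N,k}^\sharp\|^2\big)\hat\omega(\nu,\ell)\Big|\rightarrow0 .
\end{equation*}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
The law of $u=u_{N,k}$ is invariant under permutations and sign changes of the coordinates. So we may fix $u$ and apply such a transformation at random. By a union bound and the Borel--Cantelli lemma, it suffices to bound the probability of a deviation of fixed size by $Ce^{-cL^2}$.

For $\ell\ge1$ we have $\hat\omega(\nu,\ell)=0$. The difference $\Phi_{\nu,\ell}(u)-\Phi_{\nu,\ell}(u^\sharp)$ consists of the terms for which $j$ and $j+\ell$ are not both peaks, and the squared moduli of these terms sum to at most $2L^{-2}$. If the $\epsilon_j$ are independent uniform signs, so are the products $\epsilon_j\epsilon_{j+\ell}$. Hoeffding's inequality gives the bound.

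For $\ell=0$ put $x_j=|u(j)-u^\sharp(j)|^2\le L^{-2}$. After a uniform permutation $\pi$, the difference is $\sum_jx_jg_{\nu,0}(\pi(j)/N)$, whose mean is $(1-\|u^\sharp\|^2)\hat\omega(\nu,0)+o(1)$. Now apply \eqref{eqn:perm} to the array $x_{ij}=L^2x_i(1+g_{\nu,0}(j/N))/2$, for which $\E X\le L^2$.
\end{proof}

Fix $0<\gamma\le1/16$ and put $\tau=n^{1/2-\gamma}$. Write $H=S+B$, where $B$ retains the entries of modulus greater than $\tau$. Let $\Gamma$ be the graph on $\{-N,\dots,N\}$, with loops allowed, whose edges are the positions of these entries.

We now show that an eigenvector with a peak is an approximate eigenvector of $B$. Part (a) below is a version of the delocalization argument of \cite{ESY}. Part (b) says that the small entries act only through a scalar, the Onsager reaction term of the cavity method.

\begin{lem}\label{lem:cavity}
Suppose that $\E|\xi|^3<\infty$. There is an event $\Omega_N$, invariant under permutations of the indices and with $\P(\Omega_N^c)=O(n^{-8})$, on which the following holds. Every component of $\Gamma$ has at most $30$ vertices. If $u$ is a unit eigenvector of $H$ that has a peak, $\lambda$ is its eigenvalue, $E=\lfloor\lambda\rfloor$ and $z=E+\ii$, then:
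\begin{enumerate}
\item[(a)] $\|G(z)\|_{\HS}\le CL^2$;
\item[(b)] there is $\kappa\in\R$ such that $\|Bu-\kappa u\|_\infty\le C\tau L$;
\item[(c)] this number satisfies $|\kappa|\ge c(\sqrt n+|E|)/L^4$, and $|\kappa|\ge c\sqrt n$ if $|\lambda|\le3\sqrt n$.
\end{enumerate}
In particular, every peak of $u$ lies on an edge of $\Gamma$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:cavity}]
Fix a constant $b$ with $\sigma_b>0$, and let $w_j=(h_{lj})_{l\ne j}$. Define $\Omega_N$ by the following conditions.
\begin{itemize}
\item $\|H\|\le n^5$.
\item $\Gamma$ has at most $n^{3/4}$ edges, and no component has more than $30$ vertices.
\item In each row, the entries with modulus in $(n^{1/8},\tau]$ have $\ell^2$ norm at most $\tau L$.
\item The bounds \eqref{eqn:HW} hold for $w=w_j$, for $t\in\{b,n^{1/8}\}$, and for $F=G^{(j)}$ and $F=G^{(j)*}G^{(j)}$, for all $j$ and all $z=E+\ii$ with $E\in\Z$, $|E|\le n^5$.
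\end{itemize}
The first condition fails with probability $O(n^{-8})$, because $\E\|H\|_{\HS}^2\le n^2$. Each edge is present with probability at most $C\tau^{-3}\le Cn^{-21/16}$. So a tree on $31$ vertices occurs with probability at most $Cn^{31-30\cdot21/16}=O(n^{-8})$. The edge count and the third condition hold with overwhelming probability by Chernoff's bound; for the latter we use $n\E|\xi|^2\one_{|\xi|>n^{1/8}}\le Cn^{7/8}\le C\tau^2$. The last condition holds with overwhelming probability by a union bound.

Now work on $\Omega_N$. Take an index $j$ and a unit vector $x$. Let $y$ and $\rho$ be obtained from $x$ and $(H-z)x$ by removing the $j$th coordinate, and suppose that $\|\rho\|\le2$. This is the case for $x=u$. Writing $F=G^{(j)}$ and $w=w_j$, we have
\begin{equation}\label{eqn:y}
y=F\rho-x(j)Fw,\qquad\text{and hence}\qquad |x(j)|\,\|Fw\|\le3 .
\end{equation}

To prove (a), take $x=u$ and let $j$ be a peak, so that $\|Fw\|\le3L$. Applying \eqref{eqn:HW} to $F^*F$ with $t=b$ gives
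\begin{equation*}
9L^2\ge\|Fw'\|^2-2bL\|Fw''\|+\|Fw''\|^2\ge\sigma_b^2\|F\|_{\HS}^2-b^2L^2\|F\|_{\HS}-b^2L^2 .
\end{equation*}
Thus $\|F\|_{\HS}\le CL^2$. By \eqref{eqn:minor}, the same bound holds for $G$ and for every $G^{(l)}$.

Next, let $j$ and $x$ be arbitrary as above, and take $t=n^{1/8}$. By \eqref{eqn:HW} we have $\|F^*w'\|=\|Fw'\|\le CtL^2$, and then $|x(j)|\|Fw''\|\le CtL^2$ by \eqref{eqn:y}. Using \eqref{eqn:HW} and \eqref{eqn:minor} again, we get
\begin{equation*}
w'^*y=w'^*F\rho-x(j)\,w'^*Fw'-x(j)\,w'^*Fw''=-\sigma_t^2(\tr G)\,x(j)+O(t^2L^4).
\end{equation*}
The other entries in row $j$ of $S$ contribute $O(\tau L)$ to $(Hx)(j)$. Therefore
\begin{equation}\label{eqn:onsager}
((H-z)x)(j)=(Bx)(j)-\kappa_0x(j)+O(\tau L),\qquad\kappa_0:=z+\sigma_t^2\tr G .
\end{equation}
Since $\Im\kappa_0=1+\sigma_t^2\|G\|_{\HS}^2\le CL^4$, the choice $x=u$ proves (b) with $\kappa=\Re\kappa_0$.

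For (c), let $j$ lie on no edge of $\Gamma$ and take $x=Ge_j/\|Ge_j\|$, for which $\rho=0$. Then \eqref{eqn:onsager} reads $|1+\kappa_0G_{jj}|\le C\tau L\|Ge_j\|$. Summed over all such $j$, the right side is at most $C\tau L\sqrt n\,\|G\|_{\HS}=o(n)$. There are at most $2n^{3/4}$ other indices, and they contribute $o(\sqrt n)$ to $\tr G$, by (a) and the Cauchy--Schwarz inequality. It follows that
\begin{equation*}
n\le|\kappa_0|\,\big(2|\tr G|+\sqrt n\big).
\end{equation*}
By (a), $|\tr G|\le C\sqrt nL^2$. This gives $|\kappa_0|\ge c\sqrt n/L^2$, and then $|E|\le|\kappa_0|+C\sqrt nL^2\le CL^4|\kappa_0|$. If $|\lambda|\le3\sqrt n$, we use instead $|\tr G|\le C(|\kappa_0|+\sqrt n)$ and obtain $|\kappa_0|\ge c\sqrt n$. As $|\kappa-\kappa_0|\le CL^4$, this proves (c).

Finally, if $j$ lies on no edge, then (b) and (c) give $|u(j)|\le CL^5n^{-\gamma}<1/L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:six}]
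Take $\gamma=1/16$. The probability that $\Gamma$ has two or more edges is at most $C(n^2\tau^{-6})^2=Cn^{-5/4}$. The sixth moment also gives $\sum_Nn^2\,\P(|\xi|>\epsilon\sqrt n)<\infty$ for every $\epsilon>0$. By the Borel--Cantelli lemma and (N2), almost surely $\|B\|=o(\sqrt n)$, and for all large $N$ the event $\Omega_N$ holds, $\Gamma$ has at most one edge, and $\|H\|\le3\sqrt n$.

By Lemma~\ref{lem:cavity}, each eigenvector then has at most two peaks, and its modulus there is at most $C(\|B\|+\tau L)/\sqrt n$. Hence $\max_k\|u_{N,k}^\sharp\|\to0$. Lemmas~\ref{lem:test} and~\ref{lem:flat} finish the proof.
\end{proof}

\section{Proof of main theorems}\label{sec:main}

Without a sixth moment, peaks of order one do occur, and a single eigenvector may have peaks in several components of $\Gamma$. We first bound the probability of this from above, and then construct such eigenvectors with prescribed peaks.

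\subsection{Reduction to resonant dimers}\label{sec:upper}

In this subsection $\xi$ has tail index $\alpha>3$, and $\gamma$ is so small that
\begin{equation*}
\delta:=\alpha-3-2\alpha\gamma>0 .
\end{equation*}
Each edge of $\Gamma$ is then present with probability at most $C\tau^{-\alpha}=Cn^{-(3+\delta)/2}$.

Give a component of $\Gamma$ with $v$ vertices the \emph{weight} $v-1$ if it is a tree, and the weight $v$ if it contains a loop or a cycle. A tree with two vertices is called a \emph{dimer}. For an eigenvector $u$, let $s(u)$ be the total weight of the components that contain a peak of $u$.

Let $V$ be a tree component and $\chi\colon V\to\{\pm1\}$ a proper two-colouring. The sum $\sum_{j\in V}\chi(j)\overline{u(j)}(Bu)(j)$ is purely imaginary. So on $\Omega_N$, if $u$ has a peak, Lemma~\ref{lem:cavity} gives
\begin{equation}\label{eqn:balance}
\Big|\sum_{j\in V}\chi(j)|u(j)|^2\Big|\le CL^5n^{-\gamma}.
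\end{equation}
In particular, if a dimer $\{j,j'\}$ contains a peak of $u$, then
\begin{equation}\label{eqn:dimer}
|u(j)|,\,|u(j')|\ge\frac1{2L},\qquad\frac12\le\frac{|u(j')|}{|u(j)|}\le2,\qquad|h_{jj'}|\ge\frac{|\kappa|}4\ge\frac{c(\sqrt n+|E|)}{L^4}.
\end{equation}
The following lemma is the main estimate. It shows that each such dimer must have its entry tuned with a precision of order one.

\begin{lem}\label{lem:resonance}
Fix $d\ge1$. Let $T$ be the union of $d$ disjoint pairs of indices, and let $E\in\Z$. Let $\rcal$ be the event that $\Omega_N$ holds and that, for some unit eigenvector $u$ with $\lfloor\lambda\rfloor=E$, each of the $d$ pairs is a dimer containing a peak of $u$. Then
\begin{equation*}
\P\big(\rcal\mid H^{(T)}\big)\le L^C(\sqrt n+|E|)^{-d(1+\alpha)} .
\end{equation*}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:resonance}]
All expectations are conditional on $H^{(T)}$. Put $z=E+\ii$ and $F=G^{(T)}(z)$. By Lemma~\ref{lem:cavity}(a) and \eqref{eqn:minor}, we may assume that $\|F\|_{\HS}\le CL^2$. For $j\in T$, let $j'$ be its partner, and put $w_j=(h_{lj})_{l\notin T}$ and $D_j=z+w_j^*Fw_j$.

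Suppose that $\rcal$ holds, and let $y=u|_{T^c}$. The eigenvalue equation on $T^c$ gives
\begin{equation}\label{eqn:cancel}
y=(\lambda-z)Fy-\sum_{l\in T}u(l)Fw_l,\qquad\text{so}\qquad\Big\|\sum_{l\in T}u(l)Fw_l\Big\|\le3 .
\end{equation}
Substituting this into row $j$ of the eigenvalue equation, we find
\begin{multline}\label{eqn:row}
h_{jj'}u(j')-D_ju(j)\\
=(\lambda-z)\big(u(j)-w_j^*Fy\big)-\sum_{l\in T\setminus\{j'\}}h_{jl}u(l)+w_j^*\sum_{l\in T\setminus\{j\}}u(l)Fw_l .
\end{multline}

We need to bound the product of the right sides over all $j$, using only three moments of $\xi$. For a total order $\prec$ on $T$, let $P_j^-$ and $P_j^+$ be the orthogonal projections onto the spans of $\{Fw_l:l\prec j\}$ and $\{Fw_l:l\succ j\}$. Put
\begin{equation*}
b_j=1+\|Fw_j\|,\qquad p_j^\pm=1+\|P_j^\pm w_j\|,\qquad q_j=1+\sum_{l\in T\setminus\{j'\}}|h_{jl}| .
\end{equation*}
Choose the order so that $b_j$ is nonincreasing, breaking ties by index. Then $\|\sum_{l\succeq j}u(l)Fw_l\|$ and $\|\sum_{l\succ j}u(l)Fw_l\|$ are at most $Cb_j$. By \eqref{eqn:cancel}, so is $\|\sum_{l\prec j}u(l)Fw_l\|$. The last term of \eqref{eqn:row} is therefore at most $Cb_j(p_j^-+p_j^+)$ in modulus, and
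\begin{equation*}
|h_{jj'}u(j')-D_ju(j)|\le CX_j,\qquad X_j:=b_j\,p_j^-p_j^+q_j\ge1 .
\end{equation*}
Let $\rho=|u(j')|/|u(j)|$. By \eqref{eqn:dimer}, both $|D_j|/\rho$ and $|D_{j'}|\rho$ are within $CLX_jX_{j'}$ of $|h_{jj'}|$. The same is then true of their geometric mean, so
\begin{equation}\label{eqn:tuned}
\Big||h_{jj'}|-|D_jD_{j'}|^{1/2}\Big|\le CLX_jX_{j'} .
\end{equation}

The numbers $D_j$ and $X_j$ depend neither on $u$ nor on the $d$ entries $h_{jj'}$. Moreover, $|\xi|$ has density at most $Ct^{-1-\alpha}$ at $t$. Integrating over these $d$ entries first, subject to \eqref{eqn:tuned} and the last bound in \eqref{eqn:dimer}, gives
\begin{equation*}
\P\big(\rcal\mid H^{(T)}\big)\le L^C(\sqrt n+|E|)^{-d(1+\alpha)}\;\E\prod_{j\in T}X_j .
\end{equation*}

It remains to show that $\E\prod_jX_j\le L^C$. The product $\prod_jq_j$ is independent of the $w_j$. It has bounded mean, since each entry of $H$ occurs in at most two of its factors. We bound the rest of the product by its sum over all $(2d)!$ orders, so we may assume that the order is deterministic. For a fixed matrix $Q$, the Khintchine--Kahane and Jensen inequalities give
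\begin{equation}\label{eqn:khintchine}
\E\|Qw_j\|^p\le C_p\,\E\Big(\sum_l|h_{lj}|^2\|Qe_l\|^2\Big)^{p/2}\le C_p\,\E|\xi|^p\,\|Q\|_{\HS}^p\qquad(p\ge2).
\end{equation}
With $p=3$ this yields $\E\prod_jb_j^3\le L^C$, by independence. The projection $P_j^-$ has rank less than $2d$ and depends only on the $w_l$ with $l\prec j$. Integrating out the $w_j$ from last to first therefore gives $\E\prod_j(p_j^-)^3\le C$. Integrating from first to last gives $\E\prod_j(p_j^+)^3\le C$. H\"older's inequality for these three products completes the proof.
\end{proof}

Components other than dimers are so rare that we need no resonance condition for them.

\begin{lem}\label{lem:count}
For each fixed $s\ge1$,
\begin{align}
\E\big[\one_{\Omega_N}\#\{k:s(u_{N,k})\ge s\}\big]&\le L^Cn^{(1-s\delta)/2},\label{eqn:count1}\\
\E\big[\one_{\Omega_N}\#\{k:\text{$u_{N,k}$ has a peak outside the dimers}\}\big]&\le L^Cn^{-\delta/2}.\label{eqn:count2}
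\end{align}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
A component of weight $e\ge1$ that is not a dimer has at most $3e/2$ vertices, and it has a connected spanning subgraph with $e$ edges. For fixed $e$, the expected number of subgraphs of $\Gamma$ with $e$ edges and at most $3e/2$ vertices is at most
\begin{equation}\label{eqn:subgraphs}
Cn^{3e/2}\,n^{-e(3+\delta)/2}=Cn^{-e\delta/2}.
\end{equation}
Each index is a peak of at most $L^2$ eigenvectors, so \eqref{eqn:count2} follows by summing over $1\le e\le30$.

Suppose now that $\Omega_N$ holds and $s(u)\ge s$. Among the components containing peaks of $u$ we can select $d$ dimers, and other components of total weight $e$, with $s\le d+e\le s+30$. Record the dimers, the union of the spanning subgraphs of the other selected components and, if $d\ge1$, the integer $E=\lfloor\lambda\rfloor$. Each record arises from at most $CL^2$ eigenvectors.

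For $d=0$ the expected number of records is bounded by \eqref{eqn:subgraphs}. For $d\ge1$, let $T$ be the vertex set of the dimers. The presence of the other subgraphs depends only on $H^{(T)}$. By Lemma~\ref{lem:resonance}, the expected number of records is at most
\begin{equation*}
L^Cn^{-e\delta/2}\,n^{2d}\sum_{E\in\Z}(\sqrt n+|E|)^{-d(1+\alpha)}\le L^Cn^{(1-d(\alpha-3)-e\delta)/2}\le L^Cn^{(1-s\delta)/2}.\qedhere
\end{equation*}
\end{proof}

\subsection{Construction of resonant dimers}\label{sec:lower}

In this subsection $\xi$ has tail index $\alpha>2$. We fix a mass $M$ and an energy scale $\Lambda$ as follows:
\begin{equation*}
\begin{cases}
0<M<1,\quad\Lambda=\sqrt n&\text{if $\alpha>3$,}\\
M=1,\quad\Lambda=n^{2/(1+\alpha)}L^2&\text{if $2<\alpha\le3$.}
\end{cases}
\end{equation*}
The next bound loses only a constant factor. This is what allows us to decide the critical values of $\alpha$ in Theorem~\ref{theo:main}.

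\begin{lem}\label{lem:construct}
Fix $r\ge1$, $\epsilon>0$, and a unit vector $f\in\CC^{2r}$ with $|f_{2s-1}|=|f_{2s}|>0$ for $1\le s\le r$. Let $\tcal$ be a deterministic set of $2r$-tuples of distinct indices in $\{-N,\dots,N\}$. With probability at least $c\min\{1,|\tcal|\Lambda^{1-r(1+\alpha)}\}$, there are $T\in\tcal$ and $k$ such that $u=u_{N,k}$, multiplied by a suitable phase, satisfies
\begin{equation}\label{eqn:target}
\big\|u|_T-\sqrt M\,f\big\|\le\epsilon,\qquad\big\|u|_{T^c}\big\|_\infty\le\epsilon .
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:construct}]
Let $\eta>0$ be small in terms of $r,f,M,\epsilon$. The constants in $O(\eta)$ do not depend on $\eta$, while $c$ and $C$ may. Given a tuple $T$, label its elements $1,\dots,2r$. Let $H_T$ be the corresponding block of $H$, and let $W$ be the matrix with columns $w_j=(h_{lj})_{l\notin T}$. For real $E$ put
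\begin{equation*}
F=(H^{(T)}-E)^{-1},\qquad D_j=E+w_j^*Fw_j,\qquad K(E)=H_T-E-W^*FW .
\end{equation*}

\emph{Step 1: good energies.} Let $\gcal(T,E)$ be the event that $F$ exists and, for all $j\ne l$ in $T$,
\begin{equation}\label{eqn:good}
\begin{gathered}
\|F\|\le\eta,\qquad\|Fw_j\|_\infty\le\eta,\qquad\big\|W^*F^2W-(M^{-1}-1)I\big\|\le\eta,\\
|w_j^*Fw_l|\le C_0,\qquad\Lambda/C_0\le D_j\le C_0\Lambda,\qquad|D_j/D_l-1|\le\eta .
\end{gathered}
\end{equation}
It does not involve $H_T$. We claim that there are a constant $C_0$ and a deterministic set $\mathcal I$ of integers, with $c\Lambda\le|\mathcal I|\le C\Lambda$, such that
\begin{equation}\label{eqn:many}
\sum_{E\in\mathcal I}\P(\gcal(T,E))\ge|\mathcal I|/2 .
\end{equation}

Suppose first that $\alpha>3$. Let $\mathcal I$ consist of the integers $E=(\beta+\beta^{-1})\sqrt n$, with $\beta$ in a small fixed neighbourhood of $(1-M)^{-1/2}>1$. For small $\gamma$, the expected rank of $B$ is $O(n^2\tau^{-\alpha})=o(\Lambda)$. Apply (N2) and the rank inequality to $H^{(T)}$. With probability tending to one, all but $o(\Lambda)$ of its eigenvalues lie in an interval $[-x_0\sqrt n,x_0\sqrt n]$, where $x_0>2$ is chosen so that this interval is at distance at least $c\Lambda$ from $\mathcal I$. The exceptional eigenvalues $\lambda_l'$ satisfy
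\begin{equation*}
\sum_{E\in\Z}\min\Big\{1,\sum_l(\lambda_l'-E)^{-2}\Big\}\le\sum_l\sum_{E\in\Z}\min\{1,(\lambda_l'-E)^{-2}\}=o(\Lambda).
\end{equation*}
So for all but $o(\Lambda)$ values of $E\in\mathcal I$ they contribute $o(1)$ to $\tr F^2$, and hence $o(\Lambda)$ to $\tr F$, by Cauchy--Schwarz. For these $E$ the semicircle law gives
\begin{equation*}
\|F\|=o(1),\qquad\tr F^2=\frac1{\beta^2-1}+o(1),\qquad E+\tr F=(\beta+o(1))\Lambda .
\end{equation*}
We choose the neighbourhood so that $(\beta^2-1)^{-1}$ is within $\eta/2$ of $M^{-1}-1$.

If $2<\alpha\le3$, take $\mathcal I=\Z\cap[\Lambda,2\Lambda]$ and truncate at $n^{2/(1+\alpha)}$. The expected number of larger entries is $O(n^{2/(1+\alpha)})=o(\Lambda)$, and by (N3) the rest of the matrix has norm $o(\Lambda)$. The same argument now gives $\tr F^2=o(1)$ and $\tr F=o(\Lambda)$ for all but $o(\Lambda)$ values of $E$.

In either case, condition on such a matrix $F$, so that $\|F\|=o(1)$ and $\|F\|_{\HS}=O(1)$. For a matrix $Q$ and $j\ne l$, both $w_j^*Qw_l$ and the off-diagonal part of $w_j^*Qw_j$ have second moment at most $2\|Q\|_{\HS}^2$. For the diagonal part we use the weak law of large numbers in the following form: $\sum_ix_i(|h_{ij}|^2-1)\to0$ in probability if $\sum_i|x_i|=O(1)$ and $\max_i|x_i|\to0$. Taking $Q=F^2$ and $Q=F/\Lambda$ gives
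\begin{equation*}
W^*F^2W=(\tr F^2)I+o(1),\qquad D_j=E+\tr F+o(\Lambda)
\end{equation*}
in probability. Next, fix $2<p<\alpha$. Applying \eqref{eqn:khintchine} to the rows of $F$ gives $\E\|Fw_j\|_\infty^p\le C\|F\|^{p-2}\|F\|_{\HS}^2=o(1)$. Finally, if $C_0$ is large, Chebyshev's inequality shows that all the bounds $|w_j^*Fw_l|\le C_0$ hold with probability at least $3/4$. This proves \eqref{eqn:many}.

\emph{Step 2: tuning the block $H_T$.} For unit complex numbers $\zeta_1,\dots,\zeta_r$, let $K_0$ be the block diagonal matrix with blocks
\begin{equation*}
\begin{pmatrix}-D_{2s-1}&\zeta_s\sqrt{D_{2s-1}D_{2s}}\\[2pt] \overline{\zeta_s}\sqrt{D_{2s-1}D_{2s}}&-D_{2s}\end{pmatrix},\qquad1\le s\le r .
\end{equation*}
Let $\ecal(T,E)$ be the event that $\gcal(T,E)$ holds and that, for some $\zeta_s$ with $|\zeta_s-f_{2s-1}/f_{2s}|\le\eta$, every entry of
\begin{equation*}
K(E)-(K_0-I+ff^*)
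\end{equation*}
has modulus at most $\eta$.

Condition on $H^{(T)}$ and $W$ satisfying \eqref{eqn:good}. Each of the $r$ entries $h_{2s-1,2s}$ is then required to lie within $\eta$ of a circular arc, whose length and distance from the origin are of order $\Lambda$. This has probability at least $c\Lambda\cdot\Lambda^{-2-\alpha}$. Each of the other independent entries of $H_T$ is required to lie within $\eta$ of a bounded number, which is real for diagonal entries. This has probability at least $c$. Hence
\begin{equation}\label{eqn:first}
Z:=\sum_{T\in\tcal}\sum_{E\in\mathcal I}\one_{\ecal(T,E)}\qquad\text{satisfies}\qquad\E Z\ge c\,|\tcal|\,\Lambda^{1-r(1+\alpha)} .
\end{equation}
We also note that on $\ecal(T,E)$,
\begin{equation}\label{eqn:modulus}
\Big||h_{2s-1,2s}|-\sqrt{D_{2s-1}D_{2s}}\Big|\le C_0+2,\qquad1\le s\le r .
\end{equation}

\emph{Step 3: the eigenvector.} Suppose that $\ecal(T,E)$ holds. We have $K_0\le0$, and the $s$th block of $K_0$ annihilates $(\zeta_s\sqrt{D_{2s}/D_{2s-1}},1)$. So $\ker K_0$ contains a unit vector $\tilde f=f+O(\eta)$, and $K(E)\tilde f=O(\eta)$. By interlacing, the second largest eigenvalue of $K_0-I+ff^*$ is at most $-1$. Thus the largest eigenvalue of $K(E)$ is $O(\eta)$, and all the others are at most $-1+O(\eta)$.

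For $|x|\le1$, the resolvent identity and \eqref{eqn:good} give
\begin{equation*}
K(E+x)=K(E)-xI-xW^*F(I-xF)^{-1}FW=K(E)-\frac xM\,I+O(\eta).
\end{equation*}
By continuity, the largest eigenvalue of $K(E+x)$ vanishes for some $x=O(\eta)$. Because of the spectral gap, the kernel is then spanned by a single unit vector $g=f+O(\eta)$. By the Schur complement formula, $E+x$ is a simple eigenvalue of $H$, with eigenvector
\begin{equation*}
\big(g,\,-(I-xF)^{-1}FWg\big).
\end{equation*}
By \eqref{eqn:good}, this vector has squared norm $M^{-1}+O(\eta)$, and its coordinates outside $T$ are $O(\eta)$. After normalization it satisfies \eqref{eqn:target}. Moreover, $T$ is exactly the set of its coordinates of modulus at least $c_1:=\frac12\sqrt M\min_j|f_j|$.

\emph{Step 4: the second moment.} It remains to bound $\P(Z>0)$ from below. A given index carries a coordinate of modulus at least $c_1$ in at most $c_1^{-2}$ eigenvectors. By Step 3, each eigenvector accounts for a bounded number of pairs $(T',E')$. So for each $T$, at most $C$ of the events $\ecal(T',E')$ with $T'\cap T\ne\emptyset$ hold simultaneously. Intersecting tuples therefore contribute at most $C\,\E Z$ to $\E Z^2$.

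Now let $T$ and $T'$ be disjoint. Let $t\in\R^r$ be the vector of moduli $|h_{2s-1,2s}|$ for $T$, and let $t'$ be the corresponding vector for $T'$. Condition on everything else, including the phases of these $2r$ entries. The numbers $D_j$ attached to $(T,E)$ depend on $t'$, but not on $t$. Suppose that both $(t,t')$ and $(\tilde t,\tilde t')$ realize $\ecal(T,E)\cap\ecal(T',E')$. The resolvent identity and the $\ell^\infty$ bound in \eqref{eqn:good} give
\begin{equation*}
|D_j-\tilde D_j|=\big|(Fw_j)^*(\tilde H^{(T)}-H^{(T)})\tilde Fw_j\big|\le2r\eta^2\|t'-\tilde t'\|_\infty .
\end{equation*}
The function $\sqrt{xy}$ is $2$-Lipschitz for the supremum norm on the cone $x,y>0$, $\frac12\le x/y\le2$. So \eqref{eqn:modulus} implies, for small $\eta$,
\begin{equation*}
\|t-\tilde t\|_\infty\le2(C_0+2)+\tfrac12\|t'-\tilde t'\|_\infty .
\end{equation*}
The same inequality holds with the roles of $T$ and $T'$ exchanged. Hence the admissible points $(t,t')$ form a set of bounded diameter. On this set all coordinates are of order $\Lambda$, so the joint density is at most $C\Lambda^{-2r(1+\alpha)}$. Thus
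\begin{equation*}
\P\big(\ecal(T,E)\cap\ecal(T',E')\big)\le C\Lambda^{-2r(1+\alpha)}.
\end{equation*}
With \eqref{eqn:first}, we conclude that $\E Z^2\le C\,\E Z+C(\E Z)^2$. Therefore $\P(Z>0)\ge(\E Z)^2/\E Z^2\ge c\min\{1,\E Z\}$, as required.
\end{proof}

\subsection{Borel--Cantelli argument}\label{sec:final}

We call two distinct indices \emph{close} if they differ by at most $L$. For fixed $\ell\ge1$ and large $N$, only close pairs of peaks contribute to $\Phi_{\nu,\ell}(u^\sharp)$.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $\alpha>3$, and put $r=\lfloor3/(\alpha-3)\rfloor$ and $r'=\lfloor1/(\alpha-3)\rfloor$. We first show that $\qcal(\Psib)\subset\acal_r\cup\bcal_{r'}$. Choose $\gamma$ so small that $(r+1)\delta>3$ and $(r'+1)\delta>1$.

The joint law of $H$ and its eigenvectors is invariant under permutations of the indices. So are $\Omega_N$ and the properties counted in Lemma~\ref{lem:count}. After a uniform permutation, a set of at most $L^2$ indices contains a close pair with probability at most $L^Cn^{-1}$. It contains two different close pairs with probability at most $L^Cn^{-2}$. Lemma~\ref{lem:count} therefore gives the following bounds, up to factors $L^C$, for the expected numbers of eigenvectors on $\Omega_N$.
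\begin{equation*}
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l}
\text{property of $u$}&\text{expected number}\\ \hline
s(u)>r&n^{(1-(r+1)\delta)/2}\\
\text{two different close pairs of peaks}&n^{-3/2}\\
\text{a close pair of peaks, and }s(u)>r'&n^{-1+(1-(r'+1)\delta)/2}\\
\text{a close pair of peaks, and a peak outside the dimers}&n^{-1-\delta/2}
\end{array}
\end{equation*}
All four exponents are less than $-1$. Hence almost surely, for all large $N$, the event $\Omega_N$ holds and no $u_{N,k}$ has any of these properties. In particular, the components containing the peaks of $u_{N,k}$ have at most $2r$ vertices in total.

Consider a sequence of basis elements converging to $\mu$. Pass to a subsequence along which these components have a fixed shape, and along which $j/N$ and $u(j)$ converge for each of their vertices $j$. Write $a_j$ and $m_j$ for the limits of $j/N$ and $|u(j)|^2$. We may also assume that either no term has a close pair of peaks, or every term has exactly one.

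In the first case, Lemmas~\ref{lem:test} and~\ref{lem:flat} give $\mu=(1-\sum_jm_j)\omega+\sum_jm_j\omega_{a_j}$. We claim that a component of weight $e$ contributes a sum of at most $e$ terms of the form $m(\omega_a+\omega_b)$. If it is not a tree, it has $e$ vertices, and we write $m_j\omega_{a_j}=\frac12m_j(\omega_{a_j}+\omega_{a_j})$. If it is a tree, it has $e+1$ vertices, and by \eqref{eqn:balance} its two colour classes have the same total mass. Repeatedly choose a vertex of positive mass from each class, and remove the smaller of the two masses from both. Each step exhausts a vertex and the last step exhausts two, so there are at most $e$ steps. This proves the claim. Since $s(u)\le r$, we get $\mu\in\acal_r$.

In the second case the components are dimers, and there are at most $r'$ of them. Along a further subsequence, the distance between the close peaks $p<q$ either tends to infinity or equals a constant $\ell_0$. If it tends to infinity, then $\mu\in\acal_{r'}\subset\acal_r$ as before. Otherwise $a_p=a_q$, and the limit of $\Phi_{\nu,\ell_0}(u)$ is $g_{\nu,\ell_0}(a_p)\lim u(p)\overline{u(q)}$. This is the contribution of the term \eqref{eqn:B}, with $\sqrt{m_pm_q}\,e^{\ii\theta_0}=\lim u(p)\overline{u(q)}$. So $\mu\in\bcal_{r'}$.

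We turn to the reverse inclusion. If $r=0$ there is nothing to prove, since $\qcal(\Psib)$ is nonempty. Because $\qcal(\Psib)$ is closed, it suffices to treat a countable dense family of measures. So fix $\mu\in\acal_r$ with all $m_j>0$ and $M=\sum_jm_j<1$, and fix a small $\epsilon>0$. Put $f_j=\sqrt{m_j/M}$. Let $\tcal$ consist of the tuples $(i_1,\dots,i_{2r})$ of distinct indices that satisfy $|i_j/N-a_j|\le\epsilon$ and contain no close pair. Then $|\tcal|\ge cn^{2r}$, and the event in Lemma~\ref{lem:construct} has probability at least
\begin{equation*}
c\min\{1,n^{(1-r(\alpha-3))/2}\}\ge c/n .
\end{equation*}
For $\mu\in\bcal_{r'}$ we use $2r'$-tuples with $i_q=i_p+\ell_0$ and no other close pair, and we multiply $f_p$ by $e^{\ii\theta_0}$. Now $|\tcal|\ge cn^{2r'-1}$, and the probability is at least
\begin{equation*}
c\min\{1,n^{-1+(1-r'(\alpha-3))/2}\}\ge c/n .
\end{equation*}

The matrices $H_N$ are independent. By the second Borel--Cantelli lemma, in either case \eqref{eqn:target} almost surely holds for infinitely many $N$. By the first part of the proof, these eigenvectors eventually have at most $2r$ peaks. So $u^\sharp$ is within $O(\epsilon)$ in $\ell^2$ of the vector $\sqrt Mf$ placed on $T$. Let $\epsilon\to0$ along a sequence and choose a diagonal subsequence. Lemmas~\ref{lem:test} and~\ref{lem:flat} show that $\mu\in\qcal(\Psib)$. This proves (i).

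For (ii), let $2<\alpha\le3$ and let $r\ge1$ be arbitrary. Take $\mu\in\acal_r$ with all $m_j>0$ and $\sum_jm_j=1$, and choose $f$ and $\tcal$ as above. Then $|\tcal|\Lambda^{1-r(1+\alpha)}\ge\Lambda L^{-C}\to\infty$. So \eqref{eqn:target}, with $M=1$, again holds infinitely often almost surely. Here it forces $\|u|_{T^c}\|^2\le2\epsilon$, and Lemma~\ref{lem:test} gives $\mu\in\qcal(\Psib)$ as $\epsilon\to0$. Countably many such measures are dense among all mixtures of the $\omega_a$. These mixtures are exactly the axially symmetric invariant probability measures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:que}]
By Proposition~\ref{prop:six}, we may assume that $\E|\xi|^6=\infty$. For $x>0$ put $\varphi(x)=\E\min\{1,|\xi|^4/x^4\}$, and let $\varphi(0)=1$. On $(0,\infty)$ this function is positive, continuous and nonincreasing, and it tends to zero at infinity. The function $x^4\varphi(x)$ is nondecreasing. We claim that
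\begin{equation}\label{eqn:diverge}
\E\,\varphi(|\xi|)^{-3/2}=\infty .
\end{equation}
If $\E|\xi|^4<\infty$, this follows from $\varphi(x)\le Cx^{-4}$. Otherwise $x^4\varphi(x)\to\infty$. The random variables $\min\{1,|\xi|^4/x^4\}/\varphi(x)$ then tend to zero pointwise as $x\to\infty$, although they all have mean one. By the two monotonicity properties, they are bounded by $1/\varphi(|\xi|)$. So by dominated convergence $1/\varphi(|\xi|)$ is not integrable, and \eqref{eqn:diverge} follows because $\varphi\le1$.

For large $n$, choose $\rho_n$ with $n^2\varphi(\rho_n)=1/4$. For $i<j$, let $H^{[ij]}$ be $H$ with the entries $h_{ij}$ and $h_{ji}$ deleted. With probability at least $3/4$, no entry of $H^{[ij]}$ exceeds $\rho_n$ in modulus. By (N1) and Markov's inequality, there is a constant $C_1$ such that $\P(\|H^{[ij]}\|\le C_1\rho_n)\ge1/2$.

Fix $a,b\in[-1,1]$ and a large constant $R>C_1$. The events
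\begin{equation*}
\big\{|h_{ij}|>R\rho_n,\ \|H^{[ij]}\|\le C_1\rho_n\big\},\qquad i<j,
\end{equation*}
are disjoint. On such an event the largest eigenvalue of $H$ is simple, and its eigenvector is within $O(1/R)$ of a vector with mass $\frac12$ on each of $i$ and $j$. Take the union over the pairs that are not close and have one index within $N/R$ of $aN$ and the other within $N/R$ of $bN$. This union has probability at least $cn^2\,\P(|\xi|>R\rho_n)$.

Since $\varphi(x/R)\le R^4\varphi(x)$, we have $|\xi|>R\rho_n$ whenever $n^2R^4\varphi(|\xi|)<1/4$. Hence, by \eqref{eqn:diverge},
\begin{equation*}
\sum_Nn^2\,\P(|\xi|>R\rho_n)\ge c\,\E\,\varphi(|\xi|)^{-3/2}-C=\infty .
\end{equation*}
By independence, the union almost surely occurs for infinitely many $N$. Letting $R\to\infty$ along the integers and applying Lemma~\ref{lem:test}, we get $\frac12(\omega_a+\omega_b)\in\qcal(\Psib)$ almost surely. This holds simultaneously for all rational $a,b$, and then for all $a,b$ because $\qcal(\Psib)$ is closed.
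\end{proof}

\begin{thebibliography}{ADXY}

\bibitem[ADXY]{ADXY} A.~Adhikari, S.~Dubova, C.~Xu, and J.~Yin, \emph{Eigenstate thermalization hypothesis for generalized Wigner matrices}, Electron. J. Probab. \textbf{29} (2024).

\bibitem[Ag]{Ag} A.~Aggarwal, \emph{Bulk universality for generalized Wigner matrices with few moments}, Probab. Theory Related Fields \textbf{173} (2019).

\bibitem[ADK]{ADK} J.~Alt, R.~Ducatez, and A.~Knowles, \emph{Localized phase for the Erd\H{o}s--R\'enyi graph}, Comm. Math. Phys. \textbf{405} (2024).

\bibitem[ABP]{ABP} A.~Auffinger, G.~Ben Arous, and S.~P\'ech\'e, \emph{Poisson convergence for the largest eigenvalues of heavy tailed random matrices}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{45} (2009).

\bibitem[BaY]{BaY} Z.~D. Bai and Y.~Q. Yin, \emph{Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix}, Ann. Probab. \textbf{16} (1988).

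\bibitem[BKY]{BKY} R.~Bauerschmidt, A.~Knowles, and H.-T. Yau, \emph{Local semicircle law for random regular graphs}, Comm. Pure Appl. Math. \textbf{70} (2017).

\bibitem[BBK]{BBK} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles, \emph{Spectral radii of sparse random matrices}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{56} (2020).

\bibitem[BN]{BN} F.~Benaych-Georges and R.~R. Nadakuditi, \emph{The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices}, Adv. Math. \textbf{227} (2011).

\bibitem[BP]{BP} F.~Benaych-Georges and S.~P\'ech\'e, \emph{Localization and delocalization for heavy tailed band matrices}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{50} (2014).

\bibitem[BL]{BL} L.~Benigni and P.~Lopatto, \emph{Quantitative eigenvector universality for generalized Wigner matrices}, arXiv:2606.06419.

\bibitem[BY]{BY} P.~Bourgade and H.-T. Yau, \emph{The eigenvector moment flow and local quantum unique ergodicity}, Comm. Math. Phys. \textbf{350} (2017).

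\bibitem[C]{C} R.~Chang, \emph{Quantum ergodicity of Wigner induced random spherical harmonics}, arXiv:1512.03138.

\bibitem[Ch]{Ch} S.~Chatterjee, \emph{Stein's method for concentration inequalities}, Probab. Theory Related Fields \textbf{138} (2007).

\bibitem[CES]{CES} G.~Cipolloni, L.~Erd\H{o}s, and D.~Schr\"oder, \emph{Eigenstate thermalization hypothesis for Wigner matrices}, Comm. Math. Phys. \textbf{388} (2021).

\bibitem[ESY]{ESY} L.~Erd\H{o}s, B.~Schlein, and H.-T. Yau, \emph{Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices}, Ann. Probab. \textbf{37} (2009).

\bibitem[JZ]{JZ} D.~Jakobson and S.~Zelditch, \emph{Classical limits of eigenfunctions for some completely integrable systems}, in Emerging Applications of Number Theory, IMA Vol. Math. Appl. \textbf{109}, Springer, 1999.

\bibitem[KY]{KY} A.~Knowles and J.~Yin, \emph{The outliers of a deformed Wigner matrix}, Ann. Probab. \textbf{42} (2014).

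\bibitem[La]{La} R.~Lata{\l}a, \emph{Some estimates of norms of random matrices}, Proc. Amer. Math. Soc. \textbf{133} (2005).

\bibitem[O]{O} M.~Osman, \emph{Precise delocalisation and Gumbel laws for eigenvectors of Wigner matrices}, arXiv:2609.11630.

\bibitem[RV]{RV} M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright inequality and sub-gaussian concentration}, Electron. Commun. Probab. \textbf{18} (2013).

\bibitem[So]{So} A.~Soshnikov, \emph{Poisson statistics for the largest eigenvalues of Wigner random matrices with heavy tails}, Electron. Commun. Probab. \textbf{9} (2004).

\bibitem[Tr]{Tr} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012).

\bibitem[V]{V} J.~M. VanderKam, \emph{$L^\infty$ norms and quantum ergodicity on the sphere}, Internat. Math. Res. Notices (1997), no.~7.

\bibitem[Z]{Z} S.~Zelditch, \emph{Quantum ergodicity on the sphere}, Comm. Math. Phys. \textbf{146} (1992).

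\end{thebibliography}

\end{document}
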